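\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{\LARGE \bf A Short Proof of the Additive Reduction\\ for Constrained MDPs With Multiplicative Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of two theorems of Uday Kumar M, Bhat, Kavitha and Hemachandra on finite-horizon constrained Markov decision processes (CMDPs) with additive and multiplicative costs. The first theorem, an equivalence with a purely additive CMDP, is read off from one factorization of the path probability. The second, a solution by a bilinear program (BLP), then takes one induction. We prove the second theorem for the original BLP when the multiplicative factors are positive. When they may vanish, we show that it is false, and that changing one family of constraints makes it true.
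\end{abstract}

\section{INTRODUCTION}

In this paper, we revisit CMDPs in which the objective and each constraint are the expectation of a sum of stage costs plus a product of stage factors. Reference \cite{KKH} treats a risk-sensitive objective with an additive constraint by a linear program whose size is exponential in the horizon. Reference \cite{SK} handles risk-sensitive constraints through a fixed-point equation. Reference \cite{Source} solves the mixed problem by attaching one bit to the state for each product. Its Theorem~1 states that the resulting additive CMDP is equivalent to the original one, provided that policies ignore the bits. Its Theorem~2 states that a BLP solves both.

The proof in \cite{Source} sums out the bits one epoch at a time. It needs a summation lemma, two identities for partial sums of the augmented transition law, a forward induction for the additive costs and a backward elimination for the products. For the BLP, it adds a lemma on minimizers and a quoted correspondence between policies and occupation measures.

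Our proof fixes the whole state-action trajectory first. The bits are then independent two-state Markov chains, and this one fact gives both kinds of cost. It also closes a gap: the proof of Theorem~2 in \cite{Source} divides by a probability that can be zero. We use no auxiliary result of \cite{Source} and no linear programming theory. We know of no other proof of these theorems. We have not seen the text of the journal version \cite{Journal}, so all comparisons refer to the preprint \cite{Source}.

The augmented model and the original BLP are due to \cite{Source}. Viewing a product as a conditional survival probability is the classical idea of killing a Markov process \cite[Ch.~III]{BG}. Related binary variables appear in \cite{Schmid} for chance constraints and in \cite{Milosevic} for reinforcement learning. Our induction is the usual occupation measure argument \cite{Altman}, and \cite[Thm.~1]{CP} gives an analogous exact program for memoryless policies under partial observation. References \cite{MM,Dressler} describe such policies by quadratic and rank-one constraints like those below. They assume that every state has positive mass, which fails here.

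\subsection*{An Epidemic Example}

In the lock-down problem that motivates \cite{Source}, $X_t$ counts the infected individuals and the action $\Lambda_t$ is a contact rate. The economic losses $g(\Lambda_t)$ are added, while the probabilities $e^{-\Lambda_tX_t}$ of escaping infection are multiplied. These factors are positive, so the original BLP is exact for this problem by Theorem~\ref{thm2}(a).

\section{Model Formulation and Problem Statement}

Let $\X$ and $\A$ be finite sets of states and actions, $Q(x'|x,a)$ a transition law, $T\ge1$ the horizon and $s$ the initial state. A Markov randomized policy $\pi=\{d_t\}_{t=0}^{T-1}$ chooses action $a$ in state $x$ at epoch $t$ with probability $d_t(a|x)$. We write $\Pi_{\rm MR}$ for the set of these policies. Under $\pi$, the trajectory
\[
H=(X_0,A_0,\dots,X_{T-1},A_{T-1},X_T)
\]
has law $P^\pi$, with expectation $\E^\pi$.

For $0\le i\le K$ and $0\le t<T$, we are given $\alpha_i\in\mathbb R$, stage costs $r_{t,i}:\X\times\A\times\X\to\mathbb R$ and factors $f_{t,i}:\X\times\A\times\X\to[0,1]$. As in \cite{Source}, any factor of constant sign can be brought into $[0,1]$ by changing $\alpha_i$. Put $F_{t,i}=f_{t,i}(X_t,A_t,X_{t+1})$ and
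\[
J_i(\pi)=\E^\pi\Big[\sum_{t<T}r_{t,i}(X_t,A_t,X_{t+1})+\alpha_i\prod_{t<T}F_{t,i}\Big].
\]
Given bounds $b_1,\dots,b_K$, the problem is
\begin{equation}
\inf_{\pi\in\Pi_{\rm MR}}J_0(\pi)\ \text{ s.t. }\ J_i(\pi)\le b_i,\ 1\le i\le K.\tag{$P$}\label{P}
\end{equation}
An infeasible problem has value $+\infty$. If \eqref{P} is feasible, its infimum is attained, because each $J_i$ is continuous on the compact set $\Pi_{\rm MR}$.

\subsection{Comparison and Special Cases}

We call the factors \emph{positive} if every $f_{t,i}$ is strictly positive everywhere. The distinction matters only for the BLP, and both situations occur among the special cases in \cite{Source}.

\noindent$\bullet$ Risk-sensitive costs have exponential factors, which are positive.

\noindent$\bullet$ Constraints on visits to error states use indicator factors, which can vanish.

\section{Equivalent CMDP And Main Results}

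We first recall the construction of \cite{Source} and then state the results.

\subsection{Equivalent CMDP}

For $q\in[0,1]$, let $\kappa_q$ be the transition law on $\{0,1\}$ given by
\[
\kappa_q(1|1)=q,\quad \kappa_q(0|1)=1-q,\quad \kappa_q(0|0)=1,
\]
so that $0$ is absorbing. Let $\Z=\{0,1\}^{K+1}$ and $\1=(1,\dots,1)$. The augmented state $(X_t,Z_t)\in\X\times\Z$ starts at $(s,\1)$ and has transition law
\begin{multline}
\bar Q_{t+1}(x',z'|x,z,a)\\
=Q(x'|x,a)\prod_{i=0}^K\kappa_{f_{t,i}(x,a,x')}(z_i'|z_i).\label{kernel}
\end{multline}
This is the law of \cite{Source}, with its cases written as one product. The stage and terminal costs are
\begin{align*}
\bar r_{t,i}(x,z,a)&=\sum_{x'}Q(x'|x,a)\,r_{t,i}(x,a,x'),\quad t<T,\\
\bar r_{T,i}(x,z)&=\alpha_iz_i.
\end{align*}
If $\alpha_i=0$, bit $i$ may be kept or deleted, and the proofs are the same.

Let $\bar\Pi$ consist of the Markov randomized policies $\eta=\{\bar d_t\}$ of the augmented model that ignore $z$, that is, $\bar d_t(a|x,z)=d_t(a|x)$. Then $\Gamma(\eta)=\{d_t\}$ defines a bijection $\Gamma:\bar\Pi\to\Pi_{\rm MR}$. Write $P^\eta$ and $\E^\eta$ for the law and expectation under $\eta$, and put
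\[
\bar J_i(\eta)=\E^\eta\Big[\sum_{t<T}\bar r_{t,i}(X_t,Z_t,A_t)+\bar r_{T,i}(X_T,Z_T)\Big].
\]
The additive problem is
\begin{equation}
\inf_{\eta\in\bar\Pi}\bar J_0(\eta)\ \text{ s.t. }\ \bar J_i(\eta)\le b_i,\ 1\le i\le K.\tag{$\bar P$}\label{Pbar}
\end{equation}

\subsection{Main Results}

The first result is Theorem~1 of \cite{Source}. It allows the factors to vanish.

\begin{thm}\label{thm1}
Problems \eqref{P} and \eqref{Pbar} have the same value. A policy $\eta$ is optimal for \eqref{Pbar} if and only if $\Gamma(\eta)$ is optimal for \eqref{P}.
\end{thm}

The second result concerns a vector $W$ of nonnegative variables $w_t(x,z,a)$, $0\le t<T$, and $w_T(x,z)$. Let $S$ be either $\{\1\}$ or $\Z$. We abbreviate $m_T=w_T$ and, for $t<T$,
\begin{gather*}
m_t(x,z)=\sum_aw_t(x,z,a),\\
u_t(x,a)=\sum_{z\in S}w_t(x,z,a),\qquad n_t(x)=\sum_au_t(x,a).
\end{gather*}
We also put
\begin{multline*}
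B_i(W)=\sum_{t<T}\sum_{x,z,a}\bar r_{t,i}(x,z,a)\,w_t(x,z,a)\\
+\sum_{x,z}\bar r_{T,i}(x,z)\,w_T(x,z).
\end{multline*}
The program BLP$(S)$ minimizes $B_0(W)$ over $W\ge0$, subject to $B_i(W)\le b_i$ for $1\le i\le K$ and, for all $t<T$ and all arguments,
\begin{gather}
m_0(x,z)=\ind\{(x,z)=(s,\1)\},\label{init}\\
m_{t+1}(x',z')=\sum_{x,z,a}\bar Q_{t+1}(x',z'|x,z,a)\,w_t(x,z,a),\label{flow}\\
w_t(x,z,a)\,n_t(x)=u_t(x,a)\,m_t(x,z).\label{bil}
\end{gather}
The program of \cite{Source} is BLP$(\{\1\})$. (Two index ranges printed there let the action variables reach $t=T$. We stop them at $T-1$, where those variables end.)

\begin{thm}\label{thm2}
Suppose that either

(a) $S=\{\1\}$ and the factors are positive, or

(b) $S=\Z$.

\noindent Then BLP$(S)$, \eqref{P} and \eqref{Pbar} have the same value. If $W$ solves BLP$(S)$, then the rules
\begin{equation}
\bar d_t(a|x,z)=d_t(a|x)=\frac{u_t(x,a)}{n_t(x)}\label{policy}
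\end{equation}
are optimal for \eqref{Pbar} and \eqref{P}, respectively. Where $n_t(x)=0$, any distribution $d_t(\cdot|x)$ may be used.
\end{thm}

Case (a) is Theorem~2 of \cite{Source} if its assumption of constant sign is read strictly. If zeros are allowed, as its normalization $0\le f_{t,i}\le1$ suggests, that theorem is false.

\begin{prop}\label{counter}
There is an instance with a vanishing factor in which \eqref{P} has value $2$, while BLP$(\{\1\})$ has value at most $3/2$.
\end{prop}

Case (b) repairs the theorem for all factors in $[0,1]$, with no additional variables or constraints. The repaired program is still bilinear. To see this, take $\{u_t(x,a)\}$ and $\{w_t(x,z,a):z\ne\1\}$ as the two blocks of action variables. Then \eqref{bil} is bilinear for $z\neq\1$. It is redundant for $z=\1$, because its sum over $z$ is an identity.

\section{Proof of Theorems}

Both theorems rest on the following lemma. It is proved in the Appendix, as is Proposition~\ref{counter}.

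\begin{lemma}\label{key}
Let $\eta\in\bar\Pi$ and $\pi=\Gamma(\eta)$. Under $P^\eta$, the trajectory $H$ has law $P^\pi$. Given $H$, the $K+1$ processes $\{Z_{t,i}\}_t$ are independent, and
\begin{equation}
P^\eta(Z_{t,i}=1\,|\,H)=\prod_{\tau<t}F_{\tau,i},\quad 0\le t\le T.\label{survival}
\end{equation}
\end{lemma}

\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}:}
Let $\pi=\Gamma(\eta)$. For $t<T$, the cost $\bar r_{t,i}$ ignores $z$ and is the conditional mean of $r_{t,i}$ given $(X_t,A_t)$. Hence Lemma~\ref{key} gives
\begin{align*}
\E^\eta[\bar r_{t,i}(X_t,Z_t,A_t)]&=\E^\pi[r_{t,i}(X_t,A_t,X_{t+1})],\\
\E^\eta[\alpha_iZ_{T,i}]&=\E^\pi\Big[\alpha_i\prod_{t<T}F_{t,i}\Big].
\end{align*}
Adding, we get $\bar J_i(\eta)=J_i(\pi)$ for every $i$. Thus the bijection $\Gamma$ preserves the objective and every constraint. \eop

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}:}
For $\eta\in\bar\Pi$, let $p_t(x,z)=P^\eta(X_t=x,Z_t=z)$. Its occupation measure $W^\eta$ is
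\[
w^\eta_t(x,z,a)=p_t(x,z)\,d_t(a|x),\qquad w^\eta_T=p_T.
\]
This vector satisfies \eqref{init}, and it satisfies \eqref{flow} by the law of total probability. It also satisfies \eqref{bil}, since both sides equal $p_t(x,z)d_t(a|x)\sum_{z'\in S}p_t(x,z')$. By linearity of expectation, $B_i(W^\eta)=\bar J_i(\eta)$.

Conversely, let $W\ge0$ satisfy \eqref{init}--\eqref{bil}, and define $\eta$ by \eqref{policy}. We show by induction on $t$ that $W=W^\eta$. By \eqref{init}, $m_0=p_0$. Suppose that $m_t=p_t$ for some $t<T$, and fix $x$. If $n_t(x)>0$, dividing \eqref{bil} by $n_t(x)$ gives
\begin{equation}
w_t(x,z,a)=p_t(x,z)\,d_t(a|x)\quad\text{for all }z,a.\label{step}
\end{equation}
Otherwise,
\begin{align*}
0=n_t(x)&=P^\eta(X_t=x,\,Z_t\in S)\\
&=\E^\eta\big[\ind\{X_t=x\}\,P^\eta(Z_t\in S\,|\,H)\big].
\end{align*}
The conditional probability here is positive: it is $\prod_i\prod_{\tau<t}F_{\tau,i}$ in case (a), by Lemma~\ref{key}, and $1$ in case (b). So $P^\eta(X_t=x)=0$, and $m_t(x,z)=p_t(x,z)=0$ for all $z$. Since $W\geq0$, both sides of \eqref{step} vanish. Thus \eqref{step} holds for every $x$, and \eqref{flow} gives $m_{t+1}=p_{t+1}$. This completes the induction.

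Therefore $\eta\mapsto W^\eta$ maps the feasible policies of \eqref{Pbar} onto the feasible points of BLP$(S)$ and preserves the objective. Moreover, \eqref{policy} gives a preimage of each feasible point. Theorem~\ref{thm1} now carries the value and the optimal policy over to \eqref{P}. \eop

\section*{Conclusions}

Given the state-action trajectory, the auxiliary bits of \cite{Source} are independent chains whose survival probabilities are the multiplicative costs. The additive reduction follows at once, and the BLP follows by one induction. The original BLP is exact for positive factors, which include all risk-sensitive costs. If a factor can vanish, the bilinear constraint should compare each $z$ with the sum over all bit vectors, in place of the single vector $\1$.

\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{key}:}
Fix a trajectory $h=(x_0,a_0,\dots,x_T)$ with $x_0=s$, and put $q_{t,i}=f_{t,i}(x_t,a_t,x_{t+1})$. Let $z_0=\1$ and $z_1,\dots,z_T\in\Z$. Multiply the action probabilities and the transition probabilities \eqref{kernel} along this path. Since $\eta$ ignores the bits, the terms $d_t$ and $Q$ multiply to $P^\pi(h)$. Grouping the other terms by $i$ gives
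\[
P^\eta(h,z_0,\dots,z_T)=P^\pi(h)\prod_{i=0}^K\Big[\prod_{t<T}\kappa_{q_{t,i}}(z_{t+1,i}|z_{t,i})\Big].
\]
For fixed $h$, the $i$-th bracket is the law of a Markov chain on $\{0,1\}$ started at $1$. So $H$ has law $P^\pi$, and given $H=h$ the bits are independent chains with these laws. Since $0$ is absorbing, chain $i$ is at $1$ at time $t$ exactly when its first $t$ transitions all go from $1$ to $1$. This has probability $\prod_{\tau<t}q_{\tau,i}$. \eop

\medskip
\noindent\textbf{Proof of Proposition \ref{counter}:}
Take a single state, which we omit from the notation, with $\A=\{0,1\}$, $T=2$ and $K=1$. For the constraint, let $r_{t,1}\equiv f_{t,1}\equiv0$, $\alpha_1=1$ and $b_1=0$, so that every policy is feasible. For the objective, let $\alpha_0=4$, $r_{0,0}\equiv0$, $f_{0,0}\equiv\frac12$ and
\[
(r_{1,0},f_{1,0})=\begin{cases}(0,1)&\text{for action }0,\\(1,\tfrac12)&\text{for action }1.\end{cases}
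\]
The total cost is $0+4\cdot\frac12=2$ if $A_1=0$, and $1+4\cdot\frac14=2$ if $A_1=1$. So \eqref{P} has value $2$.

Define $W$ by
\begin{gather*}
w_0((1,1),0)=1,\\
w_1((1,0),1)=w_1((0,0),0)=\tfrac12,\\
w_2((1,0))=\tfrac14,\qquad w_2((0,0))=\tfrac34,
\end{gather*}
with all other entries zero. Equations \eqref{init} and \eqref{flow} hold by \eqref{kernel}, and $B_1(W)=0$. For $S=\{\1\}$, constraint \eqref{bil} holds at $t=0$ because all the mass is at $z=\1$. It holds at $t=1$ because $u_1\equiv0$. Hence $W$ is feasible for BLP$(\{\1\})$, and $B_0(W)=\frac12+4\cdot\frac14=\frac32$. \eop

\end{document}
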